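# A Dimension-Free 1/R Law for Negentropy in Linear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Xiao, Bai and Calhoun showed that a scalar mixture of independent sources has excess kurtosis at most $\kappa_{\max}/R_{\rm eff}$ in magnitude. We prove that the same law governs the whole joint distribution of any number of whitened outputs $y=Ws$. Put $R_{\rm eff}^{-2}=\sum_{i,j}(W^\top W)_{ij}^4$. For sources with zero skewness, finite entropy and a finite moment of order above eight, the negentropy of $y$ is $O(R_{\rm eff}^{-2})$. When no source dominates, it equals $\|K_4\|^2/48+o(R_{\rm eff}^{-2})$, where $K_4$ is the kurtosis tensor. Both statements are uniform over all $W$ and all dimensions, and they need no sensor noise, smoothness or Poincaré inequality. The exponent eight cannot be lowered. The main theorem treats every cumulant order, including skewed sources.

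## I. Introduction

Independent Component Analysis (ICA) looks for non-Gaussian projections of mixed signals. Its reference measure of non-Gaussianity is the negentropy $D(y)$, the relative entropy of a whitened vector $y$ with respect to the standard Gaussian law. Cumulant contrasts are traditionally justified by the approximation
$$D(y)\approx \tfrac1{12}\|K_3\|^2+\tfrac1{48}\|K_4\|^2 \tag{1}$$
of Jones and Sibson [2] and Comon [3], where $K_r$ is the $r$th cumulant tensor. Bi *et al.* [1] proved that a standardized scalar mixture $y=\sum_jw_js_j$ obeys $|\kappa_4(y)|\le\kappa_{\max}/R_{\rm eff}$, with $R_{\rm eff}=1/\sum_jw_j^4$. Their bound concerns one statistic of one output, and they left negentropy for further study.

Known entropy bounds do not close this gap. The Zamir–Feder inequality [4] applies to every mixing matrix, but it gives no decay. For scalar mixtures, $D(y)=O(1/R_{\rm eff})$ was proved by Artstein *et al.* [5] under a Poincaré inequality (see also [6]), and by Bobkov, Chistyakov and Götze [7] under fourth-moment and entropy bounds. This controls a bounded contrast only at the scale $R_{\rm eff}^{-1/2}$. The expansion (1) is established in [8] for equally weighted i.i.d. sums in fixed dimension. For i.i.d. sums of vectors satisfying a Poincaré inequality, Fathi [9] obtained faster entropic rates from matching moments after adding Gaussian noise, and Maitre [10] obtained a dimension-free rate $1/n$. Brazitikos, Rapaport and Tkocz [11] proved asymptotically sharp cumulant *lower* bounds for scalar weighted sums.

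We obtain the sharp order and leading constant for an arbitrary mixing matrix, whose number of outputs may grow with the number of sources. Our contributions are:

- (i) A *negentropy law* (Theorem 1): upper and lower bounds at every cumulant order, and a proof of (1) that is uniform in the dimension.
- (ii) A *$1/R_{\rm eff}$ law for all bounded or Lipschitz contrasts* (Corollary 1), with the optimal moment exponent (Proposition 4).
- (iii) A *necessary and sufficient screening condition* (Corollary 2): with zero skewness and kurtoses of one sign, non-Gaussianity is detectable from $T$ samples exactly when $R_{\rm eff}\lesssim\sqrt T$.

## II. Model and Main Results

### A. Setup and Notation

Let $s_1,\dots,s_R$ be independent real sources and
$$y=Ws=\sum_{j=1}^R s_jw_j,\qquad W\in\mathbb R^{d\times R},\qquad WW^\top=I_d .$$
We discard zero columns and write $P=W^\top W$, $\ell_j=P_{jj}=|w_j|^2\le1$ and $\ell_*=\max_j\ell_j$. The cumulant tensors of $y$ are $K_r=\sum_j\kappa_r(s_j)w_j^{\otimes r}$. The symbol $\|\cdot\|$ denotes the Frobenius norm, $\|\cdot\|_n$ the $L^n$ norm, and $g$ an independent standard Gaussian variable or vector.

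Fix an integer $q\ge3$ and reals $\nu>2q$ and $M\ge1$. Every source is assumed to satisfy:

- **(A1)** $\mathbb Es_j^k=\mathbb Eg^k$ for $1\le k<q$, and $\mathbb E|s_j|^\nu\le M$.
- **(A2)** $D(s_j)\le M$.
- **(A3)** The density $f_j$ of $s_j$ obeys $\int\min\{f_j(x),f_j(x+u)\}\,dx\ge1/M$ for $|u|\le1/M$.

For $q=3$ the matching condition is just standardization, and for $q=4$ it adds zero skewness. Condition (A3) serves only to make constants uniform. Translation is continuous in $L^1$, so *any finite collection of densities satisfies (A3) for large $M$*. Constants $C,c>0$ depend only on $(q,\nu,M)$ unless stated otherwise. They never depend on $d$, $R$ or $W$.

*Tensor estimates.* Since $\|W\|_{\rm op}=1$, any tensors $\Lambda_j$ of a common shape satisfy
$$\Big\|\sum_jw_j\otimes\Lambda_j\Big\|^2\le\sum_j\|\Lambda_j\|^2. \tag{2}$$
Call a tuple $\mathbf j=(j_1,\dots,j_k)$ *distinct* if its entries all differ, and *repeated* otherwise. For a scalar- or vector-valued $k$-linear form $\Lambda$ on $\mathbb R^d$, put $\Lambda_{\mathbf j}=\Lambda(w_{j_1},\dots,w_{j_k})$. Then
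$$\sum_{\mathbf j}|\Lambda_{\mathbf j}|^2=\|\Lambda\|^2,\qquad \sum_{\mathbf j\text{ repeated}}|\Lambda_{\mathbf j}|^2\le k^2\ell_*\|\Lambda\|^2. \tag{3}$$
The identity follows from $WW^\top=I_d$. For the inequality, (2) shows that $c\mapsto\sum_jc_jw_j\otimes w_j$ has norm at most $\sqrt{\ell_*}$, and we apply its adjoint to each pair of slots.

Let $X_1,\dots,X_R$ be independent. Variables $\Psi_{\mathbf j}$ indexed by $k$-tuples form a *product family* if each is a product of centered functions of single coordinates, with one factor for each value occurring in $\mathbf j$. Tuples with different sets of values give orthogonal variables, and at most $k^k$ tuples share a set. If $\|\Psi_{\mathbf j}\|_2\le m$ for all $\mathbf j$, then Cauchy–Schwarz and duality give, for any coefficients $c_{\mathbf j}$ and any $f\in L^2$,
$$\Big\|\sum_{\mathbf j}c_{\mathbf j}\Psi_{\mathbf j}\Big\|_2^2\le k^km^2\sum_{\mathbf j}|c_{\mathbf j}|^2,\qquad \sum_{\mathbf j}(\mathbb E\Psi_{\mathbf j}f)^2\le k^km^2\|f\|_2^2. \tag{4}$$

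*Scores.* Let $I$ denote Fisher information relative to the standard Gaussian law. For $\zeta$ of finite variance, put $\zeta_t=e^{-t}\zeta+\sqrt{1-e^{-2t}}\,g$. We use de Bruijn's identity and the decay of Fisher information [12]:
$$D(\zeta)=\int_0^\infty I(\zeta_t)\,dt,\qquad I(\zeta_{t+u})\le e^{-2u}I(\zeta_t). \tag{5}$$

Suppose that each $X_j$ has finite variance and contains a nondegenerate independent Gaussian summand. Let $p_j$ be its density, $\pi=\prod_jp_j$ and $J_j=\int (p_j')^2/p_j$. Define
$$\sigma_k[a]=\frac{(-\partial_a)^k\pi}{\pi}(X)\quad(a\in\mathbb R^R),\qquad \phi_j=X_j-\sigma_1[e_j].$$
Integration by parts gives, for $f\in C_c^\infty(\mathbb R^d)$,
$$\mathbb E\big[\sigma_k[a]f(WX)\big]=\mathbb E\big[(\partial_{Wa}^kf)(WX)\big]. \tag{6}$$
Thus $\mathbb E[\sigma_k[a]\mid WX]$ depends on $a$ only through $Wa$. It also follows that the relative score of $Y=WX$ is $\rho=\mathbb E[\sum_j\phi_jw_j\mid Y]$, the usual projection formula (cf. [6]). This means that
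$$I(Y)=\|\rho\|_2^2,\qquad \mathbb E\langle\rho,F(Y)\rangle=\mathbb E[\langle Y,F(Y)\rangle-\operatorname{div}F(Y)] \tag{7}$$
for test vector fields $F$.

Call a set of coordinates *regular* if $\|(p_j^{(k)}/p_j)(X_j)\|_n\le C_{k,n}$ on that set for all $k,n$. If $a$ is supported on a regular set, then
$$\|\sigma_k[a]\|_n\le C'_{k,n}|a|^k. \tag{8}$$
Indeed, $\sigma_k[a]$ is a polynomial in the sums $\sum_ja_j^r(\log p_j)^{(r)}(X_j)$, homogeneous of degree $k$ in $a$. Every $L^n$ norm of the $r$th sum is $O(|a|^r)$. This follows from the Marcinkiewicz–Zygmund inequality for $r=1$ and from the triangle inequality for $r\ge2$.

Let $V$ have density $b(x)\propto\exp(-1/(x(M^{-1}-x)))$ on $(0,1/M)$. If $X_j$ is $\tau V$ plus an independent variable, then
$$(p_j^{(k)}/p_j)(X_j)=\tau^{-k}\,\mathbb E[(b^{(k)}/b)(V)\mid X_j].$$
Such coordinates are therefore regular when $\tau$ is bounded below. The same holds with $g$ in place of $V$.

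### B. Smoothing and Score Expansion

The first proposition replaces an arbitrary source by a smooth one, at the price of side information that is absent with fixed probability. It is inspired by the comparison of channels with erasure channels in the less-noisy order [13], [14]. It plays the role of the splitting used in [15], but needs no lower bound on the density.

**Proposition 1 (Noise comparison).** *Let $s$ satisfy (A3), let $s',s''$ be copies of $s$, and let $\xi$ be Bernoulli with mean $\lambda=1/(4M+2)$. Assume that $s,s',s'',V,\xi$ and a triple $(\Phi,N,\Omega)$ are mutually independent, where $\Phi\in L^2$ and $N$ is real. Put $\omega=(\xi,(1-\xi)(s'-V,s''-V))$. Then*
$$\|\mathbb E[\Phi\mid N+s,\Omega]\|_2\le\|\mathbb E[\Phi\mid N+V,\Omega,\omega]\|_2 .$$

*Proof.* We may condition on $\Omega$ and treat one coordinate of $\Phi$ at a time. Write $\mathbb E[\Phi\mid N+s]=f(N+s)$, $u(x)=\mathbb Ef(x+s)$, $v(x)=\operatorname{Var}f(x+s)$ and $\bar v=\mathbb Ev(N)$. For $|x-x'|\le1/M$, integrate
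$$(u(x)-u(x'))^2\le2(f-u(x))^2+2(f-u(x'))^2$$
against the minimum of the densities of $x+s$ and $x'+s$. By (A3), this gives $(u(x)-u(x'))^2\le2M(v(x)+v(x'))$.

Let $U=\mathbb E[u(N)\mid N+V]$, and let $N'$ be a conditionally independent copy of $N$ given $N+V$. Then $|N-N'|\le1/M$, so
$$r:=\mathbb E(U-u(N))^2=\tfrac12\mathbb E(u(N)-u(N'))^2\le2M\bar v .$$
Define a function of $(N+V,\omega)$ by
$$F=\xi U+\frac{1-\xi}{1-\lambda}\Big(\frac{f(N+s')+f(N+s'')}2-\lambda U\Big).$$
Both $F$ and $f(N+s)$ have conditional mean $u(N)$ given $(\Phi,N)$. Moreover,
$$\mathbb E(F-u(N))^2=\lambda r+\frac{\bar v/2+\lambda^2r}{1-\lambda}=\frac{\bar v/2+\lambda r}{1-\lambda}\le\bar v .$$
Hence $\|F\|_2\le\|f(N+s)\|_2$, while $\mathbb E\Phi F=\|f(N+s)\|_2^2$. Cauchy–Schwarz completes the proof. ∎

The next proposition expands the score by absorbing each source into a small shift of the others. The operator $\mathcal A$ in its proof comes from Barbour's cumulant expansion of Stein's identity [16].

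**Proposition 2 (Score expansion).** *Let $X$ be as in (6). Let $S$ be a regular set, and let $A$ be a set of coordinates satisfying (A1), with $C$ in place of $M$. For $i\in A$, let $\alpha^i\in\mathbb R^R$ satisfy*
$$\alpha^i_i=0,\qquad W\alpha^i=w_i,\qquad|\alpha^i|^2\le C\ell_i. \tag{9}$$
*Write $\alpha^i=a^i+c^i$, with $a^i$ supported on $S$ and $c^i$ on its complement, and put*
$$G_k=\frac1{k!}\sum_{i\in A}\kappa_{k+1}(X_i)\,\sigma_k[a^i]\,w_i,\qquad \mathcal J_i=\sum_jJ_j(c^i_j)^2 .$$
*There is $\delta=\delta(q,\nu)>0$ such that*
$$\Big\|\mathbb E\Big[\sum_{i\in A}\phi_iw_i-G_{q-1}-G_q\,\Big|\,WX\Big]\Big\|_2^2\le C\sum_{i\in A}\big(\ell_i^{q+\delta}+\mathcal J_i\big).$$
*Here $C$ may also depend on the regularity constants of $S$.*

*Proof.* **Step 1: reduction to one source.** Since $\nu>2q$, we can choose $\theta$ with $(q-1)/(\nu-2)<\theta<1/2$. Put $\delta=\min\{1,\theta(\nu-2)-q+1\}$ and $L_i=2\ell_i^{-\theta}$. Then $L_i^{2-\nu}\le\ell_i^{q-1+\delta}$. Define
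$$\mu_i=\mathbb E[X_i;|X_i|>L_i],\qquad U_i=X_i1_{\{|X_i|>L_i\}}-\mu_i,$$
$$\Theta_i=\sum_{k=1}^q\frac{\kappa_{k+1}(X_i)}{k!}\sigma_k[a^i],\qquad Z_i=X_i-U_i-\Theta_i .$$
Only $k=1,q-1,q$ contribute to $\Theta_i$. By (6) and (9), we may replace $\sigma_1[e_i]$ by $\sigma_1[\alpha^i]$ inside the conditional expectation. The vector to be estimated becomes
$$\mathbb E\Big[\sum_{i\in A}(U_i+Z_i-\sigma_1[c^i])w_i\,\Big|\,WX\Big].$$
Independence gives $\|\sum_iU_iw_i\|_2^2\le C\sum_i\ell_iL_i^{2-\nu}$ and $\|\sigma_1[c^i]\|_2^2=\mathcal J_i$. By (2), it remains to prove
$$\|\mathbb E[Z_i\mid WX]\|_2^2\le C(\ell_i^{q+\delta}+\mathcal J_i). \tag{10}$$

Fix $i$ and drop it from all notation except $X_i$. Set
$$O_1=(X_j+X_ia_j)_{j\in S\setminus\{i\}},\qquad O_2=(X_j+X_ic_j)_{j\notin S\cup\{i\}}.$$
By (9), $WX$ is a function of $(O_1,O_2)$. These two vectors are conditionally independent given $X_i$. The variable $Z$ is a function of $(X_i,O_1)$, and $\|Z\|_4\le C$ by (8).

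**Step 2: conditioning on $O_1$.** Write
$$Z=(X_i-\Theta)1_{\{|X_i|\le L\}}+\mu-\Theta1_{\{|X_i|>L\}}.$$
As $\Theta$ is independent of $X_i$, the last two terms have squared norms at most $CL^{2-2\nu}$ and $C\ell L^{-\nu}$. Both are $O(\ell^{q+\delta})$.

Let $h(x,o)$ be the density of $O_1$ given $X_i=x$, and let $h^{(k)}=\partial_x^kh$. Then $\sigma_k[a]=(h^{(k)}/h)(X_i,O_1)$. By (8), for every $x$,
$$\int|h^{(k)}/h|^n\,h(x,o)\,do\le C_{k,n}\ell^{kn/2}. \tag{11}$$
Choose an integer $n$ with $n(1/2-\theta)\ge2q+2$, and let
$$\mathcal G=\Big\{o:\max_{|x|\le L}h(x,o)\le2^n\min_{|x|\le L}h(x,o)\Big\}.$$
For $o\notin\mathcal G$, the maximum of $h^{1/n}$ on $[-L,L]$ is at most twice its oscillation. It is therefore at most $\frac2n\int_{-L}^L|h'/h|\,h^{1/n}dx$. Hölder's inequality and (11) yield
$$\int_{\mathcal G^c}\max_{|x|\le L}h(x,o)\,do\le C(L\sqrt\ell)^n\le C\ell^{2q+2}.$$
Cauchy–Schwarz now gives $\mathbb E[(X_i-\Theta)^2;\,|X_i|\le L,\,O_1\notin\mathcal G]\le C\ell^{q+1}$.

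Let $m(o)=\mathbb Eh(X_i,o)$ be the density of $O_1$, and put $\|u\|_*^2=\int_{\mathcal G}u^2/m$. Since $\mathbb P(|X_i|\le L)\ge3/4$, we have $h(x,o)\le Cm(o)$ for $o\in\mathcal G$ and $|x|\le L$. Thus (11) implies
$$\|h^{(k)}(x,\cdot)\|_*\le C\ell^{k/2}\qquad(|x|\le L,\ 0\le k\le q+1). \tag{12}$$
The remaining part of $Z$ is $(X_i-\Theta)1_{\{|X_i|\le L,\,O_1\in\mathcal G\}}$. By Bayes' formula, its conditional expectation given $O_1$ has $L^2$ norm
$$\big\|\mathbb E[\mathcal Ah(X_i,\cdot);\,|X_i|\le L]\big\|_*,\qquad \mathcal Ah=xh-\sum_{k=1}^q\frac{\kappa_{k+1}(X_i)}{k!}h^{(k)} .$$
Let $h_q$ be the Taylor polynomial of $h$ of degree $q$ at $x=0$. The integral form of the remainder and (12) give, for $|x|\le L$,
$$\|\mathcal A(h-h_q)(x,\cdot)\|_*\le C(1+|x|)^{q+2}\ell^{(q+1)/2}.$$
Its expectation is $O(\ell^{(q+1)/2})$, because $q+2<\nu$. The moment–cumulant recursion says that $\mathbb E\mathcal Au(X_i)=0$ for every polynomial $u$ of degree at most $q$. Hence
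$$\big\|\mathbb E[\mathcal Ah_q;|X_i|\le L]\big\|_*=\big\|\mathbb E[\mathcal Ah_q;|X_i|>L]\big\|_*\le C\sum_{r=0}^q\ell^{r/2}L^{r+1-\nu}\le CL^{1-\nu},$$
where we used $L\sqrt\ell\le2$. Altogether, $\|\mathbb E[Z\mid O_1]\|_2^2\le C\ell^{q+\delta}$.

**Step 3: adding $O_2$.** Put $f=\mathbb E[Z\mid O_1,O_2]-\mathbb E[Z\mid O_1]$, and define $\bar f=\mathbb E[f\mid X_i,O_1]$ and $\hat f=\mathbb E[f^2\mid X_i,O_1]^{1/2}$. Let primes denote a conditionally independent copy of $(X_i,Z,\bar f,\hat f)$ given $O_1$.

The square root of the density of $O_2$ given $X_i=x$ has an $x$-derivative of $L^2$ norm $\sqrt{\mathcal J}/2$. Factoring a difference of densities and applying Cauchy–Schwarz gives
$$|\bar f-\bar f'|\le\tfrac12\sqrt{\mathcal J}\,|X_i-X_i'|\,(\hat f+\hat f').$$
Since $\mathbb E[\bar f\mid O_1]=0$, Hölder's inequality yields
$$\|f\|_2^2=\mathbb EZ\bar f=\tfrac12\mathbb E(Z-Z')(\bar f-\bar f')\le2\sqrt{\mathcal J}\,\|Z\|_4\|X_i\|_4\|f\|_2 .$$
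Thus $\|f\|_2^2\le C\mathcal J$. Together with Step 2, this proves (10). ∎

The last preparatory result supplies the exact leading constant.

**Proposition 3 (Asymptotic Bessel inequality).** *Fix $t>0$ and let $Y=y_t$. As $\ell_*\to0$,*
$$\sum_{k=q-1}^q\frac{\|\mathbb E\nabla^kf(Y)\|^2}{k!}\le(1+o(1))\|f(Y)\|_2^2,$$
*uniformly over $d$, $R$, $W$, sources satisfying (A1), and $f\in C_c^\infty(\mathbb R^d)$.*

*Proof.* Write $Y=WX$ with $X_j=e^{-t}s_j+\sqrt{1-e^{-2t}}g_j$. Regard $f$ as a function of $X$, normalized by $\|f\|_2=1$. Put $\partial_j^*u=-\partial_j(up_j)/p_j$ and $z_j=\partial_j^*1$. Then $\phi_j=X_j-z_j$ is orthogonal to $1$ and $X_j$, and $\|\phi_j\|_4\le C_t$.

Fix $\eta>0$ and let $\chi=1_{\{|X_j|\le L\}}$. Let $\tilde\phi_j$ be $\phi_j\chi$ minus its projection onto the span of $\chi$ and $X_j\chi$. As $L\to\infty$, the Gram matrix of these two functions tends to the identity and $\|\phi_j(1-\chi)\|_2\to0$, uniformly over the sources. So we can choose $L=L(t,\eta)$ with $\|\phi_j-\tilde\phi_j\|_2\le\eta$. Note that $\tilde\phi_j$ is also orthogonal to $1$ and $X_j$. Define
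$$\psi_j(x)=-\frac1{p_j(x)}\int_{-\infty}^x\tilde\phi_jp_j .$$
This function vanishes outside $[-L,L]$. It is bounded by $C_{t,\eta}$, since $p_j\ge c_{t,\eta}$ on that interval. Moreover, $\partial_j^*\psi_j=\tilde\phi_j$ and $\mathbb E\psi_j=\mathbb EX_j\tilde\phi_j=0$.

For a distinct tuple $\mathbf j$, integration by parts and telescoping give
$$\mathbb E\partial_{j_1}\cdots\partial_{j_k}f=\mathbb E[z_{j_1}\cdots z_{j_k}f]=\mathbb E[X_{j_1}\cdots X_{j_k}f]-\sum_{r=1}^k\mathbb E[\Psi^r_{\mathbf j}\phi_{j_r}f], \tag{13}$$
where $\Psi^r_{\mathbf j}=z_{j_1}\cdots z_{j_{r-1}}X_{j_{r+1}}\cdots X_{j_k}$. By (4), replacing $\phi$ by $\tilde\phi$ changes this array by at most $C_t\eta$ in Euclidean norm. As $f$ depends only on $WX$, we have $\partial_jf=\sum_mP_{jm}\partial_mf$. Hence
$$\mathbb E[\Psi^r_{\mathbf j}\tilde\phi_{j_r}f]=\mathbb E[\Psi^r_{\mathbf j}\psi_{j_r}\partial_{j_r}f]=\sum_mP_{j_rm}\,\mathbb E[\partial_m^*(\Psi^r_{\mathbf j}\psi_{j_r})f].$$
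The variables $\partial_m^*(\Psi^r_{\mathbf j}\psi_{j_r})$ form a product family indexed by $(\mathbf j,m)$, with norms at most $C_{t,\eta}$. Indeed, the factor in coordinate $m$ is one of $z_m$, $p_m''/p_m$, $X_mz_m-1$ and $\tilde\phi_m$. Since $\sum_mP_{jm}^2=\ell_j$, Cauchy–Schwarz and (4) bound the norm of the last array by $C_{t,\eta}\sqrt{\ell_*}$.

The products $\prod_{j\in E}X_j$ over sets $E$ are orthonormal, so Bessel's inequality applies to the first term on the right of (13). Using (3) to discard repeated tuples, we obtain
$$(1-q^2\ell_*)\sum_{k=q-1}^q\frac{\|\mathbb E\nabla^kf(Y)\|^2}{k!}\le\big(1+C_t\eta+C_{t,\eta}\sqrt{\ell_*}\big)^2 .$$
Let $\ell_*\to0$ and then $\eta\to0$. ∎

### C. Negentropy Law

**Theorem 1 (Dimension-Free Negentropy Law).** *Assume (A1)–(A3), and put*
$$\mathcal E=\frac{\|K_q\|^2}{2\,q!}+\frac{\|K_{q+1}\|^2}{2\,(q+1)!},\qquad \Gamma=\|K_q\|^2+\sum_j\ell_j^q .$$
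*For all $d$, $R$ and $W$,*
$$\frac{\mathcal E}{1+C\sqrt{\ell_*}}\le D(y)\le C\,\Gamma. \tag{14}$$
*Moreover,*
$$|D(y)-\mathcal E|\le\varepsilon(\ell_*)\,\Gamma, \tag{15}$$
*where the function $\varepsilon$ depends only on $(q,\nu,M)$ and tends to zero at zero.*

*Proof.* Let $X_j=e^{-t}s_j+\sqrt{1-e^{-2t}}g_j$, $Y=WX$ and $I_t=I(Y)$. Put
$$Q_t=\sum_{k=q-1}^q\frac{e^{-2(k+1)t}}{k!}\|K_{k+1}\|^2 .$$
Then $D(y)=\int_0^\infty I_t\,dt$ and $\mathcal E=\int_0^\infty Q_t\,dt$. By (2), $\|K_{q+1}\|^2\le C\sum_j\ell_j^q$, so both $Q_t$ and $\mathcal E$ are at most $C\Gamma$.

**Step 1: lower bound.** We use a tensor version of the Hermite test in [11]. Let $H_k=(-\nabla)^k\gamma/\gamma$, where $\gamma$ is the standard Gaussian density. The generating function $e^{\langle u,x\rangle-|u|^2/2}$ shows that $H_k(Wx)=W^{\otimes k}H_k(x)$.

The entries of $H_k(X)$ are products of univariate Hermite polynomials. By (A1), a factor of degree $r$ has mean zero for $1\le r<q$, and mean $e^{-rt}\kappa_r(s_j)$ for $r=q,q+1$. Consequently, $\mathbb EH_r(Y)=e^{-rt}K_r$ for $r=q,q+1$. Also, for $k\le q$ the centered entries of $H_k(X)$ form a product family with norms at most $C$.

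Consider the vector field
$$F=\sum_{k=q-1}^q\frac{e^{-(k+1)t}}{k!}K_{k+1}\cdot H_k,$$
where the dot contracts $k$ indices. Identity (7) extends to $F$ by a cutoff argument, since $Y$ has $2q$ moments. The Hermite recursion then gives $\mathbb E\langle\rho,F(Y)\rangle=Q_t$.

Expand $F(Y)-\mathbb EF(Y)$ in the centered entries of $H_k(X)$. By orthonormality and symmetry, the distinct tuples have total squared norm at most $Q_t$. By (3) and (4), the repeated tuples have total squared norm at most $C\ell_*Q_t$. Since $\mathbb E\rho=0$, it follows that $Q_t\le(1+C\sqrt{\ell_*})\sqrt{I_tQ_t}$. Squaring, dividing by $Q_t$ when it is nonzero, and integrating gives the lower bound in (14).

**Step 2: a random right inverse of $W$.** Label the indices independently as *kept*, *smooth* or *revealed*, with probabilities $1/2$, $\lambda/2$ and $(1-\lambda)/2$. Let $S$ be the smooth set and $\Xi$ its diagonal indicator matrix. Define
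$$\Delta=I_d-\tfrac2\lambda W\Xi W^\top,\qquad B=\tfrac2\lambda\,\Xi W^\top\sum_{k=0}^{q-1}\Delta^k+W^\top\Delta^q .$$
For every labeling, $WB=I_d$, $\|B\|_{\rm op}\le C$, and row $i$ of $B$ has norm at most $C|w_i|$. Hence $\beta_i:=(Bw_i)_i$ satisfies $|\beta_i|\le C\ell_i$.

Fix $c_0>0$ such that $\ell_i\le c_0$ forces $|\beta_i|\le1/2$. Call such indices *light* and the others *heavy*. Let $A$ be the set of kept light indices. For $i\in A$, the vector
$$\alpha^i=(Bw_i-\beta_ie_i)/(1-\beta_i)$$
satisfies (9). Its parts on and off $S$ obey
$$a^i=\frac{\Xi Bw_i}{1-\beta_i},\qquad \sum_{i\in A}|c^i|^2\le4\sum_i|\Delta^qw_i|^2=4\operatorname{tr}\Delta^{2q}.$$

We have $\Delta=\sum_j\zeta_jw_jw_j^\top$ with independent, centered and bounded $\zeta_j$. The noncommutative Khintchine inequality [17] states that
$$\mathbb E\operatorname{tr}\Big(\sum_j\epsilon_jN_j\Big)^{2q}\le C_q\operatorname{tr}\Big(\sum_jN_j^2\Big)^q$$
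for symmetric matrices $N_j$ and independent uniform signs $\epsilon_j$. After symmetrization, it gives $\mathbb E\operatorname{tr}\Delta^{2q}\le C\operatorname{tr}(\sum_j\ell_jw_jw_j^\top)^q$. For a unit vector $v$, Jensen's inequality gives $(\sum_j\ell_j\langle w_j,v\rangle^2)^q\le\sum_j\ell_j^q\langle w_j,v\rangle^2$. Summing over an orthonormal eigenbasis yields
$$\mathbb E\sum_{i\in A}|c^i|^2\le C\sum_j\ell_j^{q+1}. \tag{16}$$

**Step 3: replacing sources.** Let $0<t\le1$ and $\Phi=\sum_{i\in A}\phi_iw_i$. Averaging $2\Phi$ over the labels gives $\sum_{i\text{ light}}\phi_iw_i$.

Condition on the kept set, and apply Proposition 1 successively to every other source, with $\xi_j=1_{\{j\in S\}}$. At each stage the mixture is $e^{-t}s_jw_j+Y'$, with $Y'$ independent of $s_j$. Take $N=e^t\langle w_j,Y'\rangle/\ell_j$. Let $\Omega$ consist of the earlier side information and the component of $Y'$ orthogonal to $w_j$.

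This replaces $X$ by $\tilde X$, where $\tilde X_j=X_j$ for kept indices and $\tilde X_j=e^{-t}V_j+\sqrt{1-e^{-2t}}g_j$ otherwise. Let $\mathcal F$ be generated by the labels and the side information $\omega_j$. Jensen's inequality gives
$$I_t\le2\sum_{i\text{ heavy}}\ell_iI(X_i)+8\,\|\mathbb E[\Phi\mid W\tilde X,\mathcal F]\|_2^2 . \tag{17}$$
By (5) and (A2), the first term has time integral at most $C\sum_j\ell_j^{q+1}$.

Given $\mathcal F$, the coordinates of $\tilde X$ are independent, and $S$ is regular uniformly in $t\le1$. Let $J_j$ be the Fisher information of the conditional law of $\tilde X_j$. Its conditional second moment is at most one, so $J_j$ is at most $2$ plus twice its relative Fisher information. We claim that
$$\mathbb E\Big[\int_0^1J_j\,dt\,\Big|\,\text{labels}\Big]\le C\qquad(j\notin S). \tag{18}$$
For kept indices this follows from (5) and (A2). For revealed indices, (5) reduces the claim to bounding the mean relative entropy of $V_j$ given $\omega_j$. This equals $D(V)$ plus the mutual information between $V_j$ and $(s_j'-V_j,s_j''-V_j)$. With $\mathrm h$ denoting differential entropy, that information is
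$$\mathrm h(s_j'-V_j,s_j''-V_j)-2\,\mathrm h(s_j)\le\log2+2M,$$
because each difference has variance at most two. This proves (18).

**Step 4: upper bound.** Apply Proposition 2 to $\tilde X$ conditionally on $\mathcal F$. The vectors $c^i$ depend only on the labels, and not on $t$. Thus (16) and (18) give
$$\int_0^1\mathbb E\sum_{i\in A}\mathcal J_i\,dt\le C\sum_j\ell_j^{q+1}.$$
By (2) and (8), $\|G_q\|_2^2\le C\sum_j\ell_j^q$.

Next, expand $G_{q-1}$ in the product family $\partial_{j_1}\cdots\partial_{j_{q-1}}\pi/\pi$ with indices in $S$. By (4) and $\|\Xi B\|_{\rm op}\le C$,
$$\mathbb E\big[|G_{q-1}|^2\mid\mathcal F\big]\le C\Big\|\sum_{i\in A}\frac{\kappa_q(s_i)\,w_i^{\otimes q}}{(1-\beta_i)^{q-1}}\Big\|^2\le C\Big\|\sum_{i\in A}\kappa_q(s_i)w_i^{\otimes q}\Big\|^2+C\sum_j\ell_j^{q+1}.$$
The second inequality uses (2) and $|\beta_i|\le C\ell_i$. Let $K'$ be the light part of $K_q$. The last squared tensor norm has mean
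$$\tfrac14\|K'\|^2+\tfrac14\sum_{i\text{ light}}\kappa_q(s_i)^2\ell_i^q .$$
By (2), $\|K_q-K'\|^2\le C\sum_{i\text{ heavy}}\ell_i^{q-1}\le C\sum_j\ell_j^q$. Hence $\|G_{q-1}\|_2^2\le C\Gamma$.

Inserting these estimates into (17), we obtain
$$\int_0^\tau I_t\,dt\le C\tau\Gamma+C\sum_j\ell_j^{q+1}\le C(\tau+\ell_*)\Gamma\qquad(0<\tau\le1). \tag{19}$$
By (5), $D(y)\le(1-e^{-2})^{-1}\int_0^1I_t\,dt$. This proves the upper bound in (14).

**Step 5: the leading term.** In view of Step 1, it suffices to show that $\limsup(D(y)-\mathcal E)/\Gamma\le0$ along every sequence of models with $\ell_*\to0$.

Fix $t>0$. All coordinates of $X$ are regular, with constants depending on $t$. Apply Proposition 2 with $A=S=\{1,\dots,R\}$ and $\alpha^i=(W^\top w_i-\ell_ie_i)/(1-\ell_i)$. It gives
$$\|\rho-\mathbb E[G_{q-1}+G_q\mid Y]\|_2^2\le C_t\ell_*^\delta\,\Gamma .$$
For a test vector field $F$, identity (6), Cauchy–Schwarz and Proposition 3 give
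$$\mathbb E\langle G_{q-1}+G_q,F(Y)\rangle=\sum_{k=q-1}^q\frac{e^{-(k+1)t}}{k!}\langle K_{k+1},\mathbb E\nabla^kF(Y)\rangle\le(1+o(1))\sqrt{Q_t}\,\|F(Y)\|_2 .$$
Test fields are dense in $L^2$, so $\limsup(I_t-Q_t)/\Gamma\le0$ for each $t>0$.

For $t\ge\tau$, (5) and (14) give $I_t/\Gamma\le C\tau^{-1}e^{-2(t-\tau)}$. Apply the reverse Fatou lemma on $[\tau,\infty)$ and (19) on $[0,\tau]$. This gives $\limsup(D(y)-\mathcal E)/\Gamma\le C\tau$. Letting $\tau\to0$ proves (15). ∎

For $q=3$, (15) is the approximation (1), with an error that is uniform in the dimension.

### D. Effective Width and Screening

Now let $q=4$. Let $\kappa_{\max}$ and $\kappa_{\min}$ be the largest and smallest values of $|\kappa_4(s_j)|$. Define
$$R_{\rm eff}=\Big(\sum_{i,j}P_{ij}^4\Big)^{-1/2}.$$
For $d=1$ this is the participation ratio $1/\sum_jw_j^4$ of [1].

**Corollary 1 (Effective-width law for negentropy).** *For every $W$, $D(y)\le C/R_{\rm eff}^2$. As $\ell_*\to0$,*
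$$48\,D(y)=\|K_4\|^2+o(R_{\rm eff}^{-2})\le\frac{\kappa_{\max}^2+o(1)}{R_{\rm eff}^2}. \tag{20}$$
*If the kurtoses share a sign, then $D(y)\ge c\,\kappa_{\min}^2/R_{\rm eff}^2$ for every $W$. If they all equal $\kappa_0$, then $48R_{\rm eff}^2D(y)\to\kappa_0^2$ as $\ell_*\to0$.*

*Proof.* We have $\|K_r\|^2=\sum_{i,j}\kappa_r(s_i)\kappa_r(s_j)P_{ij}^r$, $\sum_j\ell_j^4\le R_{\rm eff}^{-2}$ and $|P_{ij}|\le\ell_*$. Hence $\Gamma\le CR_{\rm eff}^{-2}$ and $\|K_5\|^2\le C\ell_*R_{\rm eff}^{-2}$. All claims now follow from Theorem 1. ∎

For $d=1$, (20) is asymptotically the bound of [1], with the same constant, for $\sqrt{48D(y)}$ in place of $|\kappa_4(y)|$.

*Remark (other contrasts).* Pinsker's inequality and Talagrand's inequality $W_2^2\le2D$ [18] give
$$|\mathbb EG(y)-\mathbb EG(g)|\le\sqrt{2D(y)}\le C/R_{\rm eff}$$
for every measurable $G:\mathbb R^d\to\mathbb R$ that is bounded by one or is 1-Lipschitz. This covers the log-cosh and Gaussian nonlinearities of FastICA.

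**Corollary 2 (Sharp screening condition).** *Consider testing the law of $y$ against the standard Gaussian law from $T$ independent samples. For every test, the sum of the two error probabilities is at least $1-C\sqrt T/R_{\rm eff}$. If the kurtoses share a sign, a test based on $K_4$ has error sum at most $CR_{\rm eff}^2/(\kappa_{\min}^2T)$.*

*Proof.* By Pinsker's inequality, the total variation distance between the two sample laws is at most $\sqrt{TD(y)/2}$. This gives the first claim. The statistic $\langle K_4,H_4(\cdot)\rangle$ has mean $\|K_4\|^2$ under the mixture and mean zero under the Gaussian law. By (3) and (4), its variance is at most $C\|K_4\|^2$ under both. Threshold its sample mean at $\|K_4\|^2/2$ and apply Chebyshev's inequality. ∎

The kurtosis bound of [1] needs only four moments. The negentropy law needs more.

**Proposition 4 (The exponent eight is optimal).** *Let $s$ be standardized. Suppose that $R_{\rm eff}^2D(y)$ is bounded over all scalar mixtures of independent copies of $s$. Then $D(s)<\infty$, and $\mathbb E|s|^r<\infty$ for every $0<r<8$.*

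*Proof.* Taking $R=1$ gives $D(s)<\infty$. Next take one weight equal to $\eta\in(0,1/2)$, take the other $R-1$ weights equal, and let $R\to\infty$. The central limit theorem and lower semicontinuity of $D$ show that $\zeta=\eta s+\sqrt{1-\eta^2}\,g$ satisfies $D(\zeta)=O(\eta^8)$.

Relative entropy dominates the squared Hellinger distance, so $\mathbb P(|\zeta|>u)\le2\mathbb P(|g|>u)+2D(\zeta)$. For $u=4\sqrt{\log(1/\eta)}$, the symmetry of $g$ gives
$$\mathbb P(|s|>u/\eta)\le2\,\mathbb P(|\zeta|>u)=O(\eta^8).$$
This tail bound implies all moments of order below eight. ∎

## III. Examples

The following examples are analytic. In the first two, the sources are i.i.d., satisfy the assumptions with $q=4$, and have nonzero kurtosis. Uniform and Laplace sources qualify, as do Student-$t$ sources with more than eight degrees of freedom.

**Generic subspaces.** Since $\sum_j\ell_j=\sum_{i,j}P_{ij}^2=d$, convexity gives $R_{\rm eff}^{-2}\ge\max\{d^2/R^2,d^4/R^3\}$ for every $W$. Now let $W$ be Haar distributed, with $d<R$. Then $\ell_i$ has the Beta$(d/2,(R-d)/2)$ law. Given $\ell_i$, the rest of row $i$ of $P$ is uniform on a sphere of squared radius $\ell_i(1-\ell_i)$. Hence
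$$\mathbb ER_{\rm eff}^{-2}\le R\,\mathbb E\ell_1^4+3\,\mathbb E\ell_1^2\le\frac{105d^4}{R^3}+\frac{9d^2}{R^2}.$$
Thus $\mathbb E_WD(y)\asymp d^2/R^2+d^4/R^3$. For typical $W$, the screening condition becomes $R\lesssim\max\{d\sqrt T,\,d^{4/3}T^{1/3}\}$.

**Disjoint blocks.** If each output is the normalized sum of its own $R/d$ sources, then $R_{\rm eff}^{-2}=d^3/R^2$. Every $\ell_j$ equals $d/R$, which is its mean in the Haar case. The negentropy is nevertheless larger by a factor of order $\min\{d,R/d\}$, owing to the off-diagonal entries of $P$.

**Skewed sources.** For $q=3$ and $d=1$, Theorem 1 gives $D(y)\le C(\kappa_3(y)^2+\sum_jw_j^6)$. If $w$ is uniform on the sphere, the cross terms in $\kappa_3(y)^2$ have mean zero, so $\mathbb E_wD(y)\le C/R^2$. This is an entropic counterpart of the Klartag–Sodin bound [19] for the Kolmogorov distance.

## IV. Conclusion

The $1/R_{\rm eff}$ law of [1] extends from the kurtosis of one projection to the joint law of any number of outputs. For sources with zero skewness and kurtoses of one sign, bounded away from zero, the quantity $\sum_{i,j}P_{ij}^4$ determines the order of both the negentropy and the sample size needed for detection. Finite entropy and all moments of order below eight are necessary for this law. We have not settled the endpoint $\nu=2q$, computed the constants, or given a rate for $\varepsilon$ in (15). The test in Corollary 2 uses the true kurtosis tensor, so its sufficiency statement does not cover an unknown mixing matrix.
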